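\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Sorting 3-concordant ranking systems:\\ exact diameter and slow mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a ranking system, each of $n$ objects orders the others by similarity to itself.
The system is 3-concordant if the comparisons within every triple could have come from a metric.
Can such a system always be turned into a metric one by swapping consecutive entries, without ever losing 3-concordance, and at what cost?
We show that it can be carried to any system in which all objects follow a common list, with no wasted swap.
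The graph of 3-concordant systems is therefore connected, contrary to an experimental report of Darling, Grilliette and Logan, and its diameter is exactly $3\binom n3$.
The same holds when cycles up to any given length are forbidden.
Their random walk on 3-concordant systems thus converges to the uniform distribution.
However, its mixing time is at least $\exp(n/(\log n)^{O(1)})$, and so is that of every uniform sampler which alters one object's ranking at a time.
The bottleneck comes from a coloring of the pairs in which each color obstructs the passage of the adjacent colors.
\end{abstract}

{\small\noindent
\textbf{Keywords:} ranking system, triplet comparison, flip graph, diameter, mixing time\\
\textbf{MSC class:} Primary: 60J10; Secondary: 05C12, 05C20, 62H30}

\section{Introduction}

\subsection{Data science motivation}
Rank-based linkage \cite{dgl} clusters objects using triplet comparisons alone, and its preferred input is a 3-concordant ranking system.
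There are two reasons to study the set of all such inputs.
\begin{enumerate}
\item[(a)] \emph{Editing.} Some inputs arise from a metric and others do not. It is natural to ask how many elementary corrections separate the two kinds, if every intermediate stage must be a valid input.
\item[(b)] \emph{Null models.} A uniformly random input is proposed in \cite[Section 7]{dgl} as a baseline for judging clusters. The sampler suggested there makes elementary corrections at random.
\end{enumerate}
Both concern the same graph: the first its distances, and the second its bottlenecks.

\subsection{Ranking systems and their cycles}
Let $S$ be a set of $n\ge3$ objects.
A \textbf{ranking system} assigns to each $x\in S$ a total order $\prec_x$ on $S\setminus\{x\}$, called \textbf{row} $x$.
It orients the line graph of the complete graph on $S$, with an arc $xy\to xz$ whenever $y\prec_x z$.

For $3\le k\le\infty$, the system is \textbf{$k$-concordant} if this orientation has no directed cycle of length at most $k$.
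The case $k=\infty$ is called \textbf{concordant}; it characterizes the systems induced by metrics \cite[Lemma 5.5]{bar}.
Since rows are transitive, the only possible 3-cycles are cyclic \emph{voter triangles} $xw\to xy\to yw\to xw$.
Thus 3-concordance says that, for distinct $x,y,w$,
\begin{equation}\label{e:force}
x\prec_y w\quad\text{and}\quad y\prec_w x\qquad\Longrightarrow\qquad y\prec_x w .
\end{equation}

In a \textbf{consensus system}, every row is the restriction of one total order on $S$.
Such a system is concordant, because the sum of the positions of the two objects in a pair increases along every arc.

\subsection{The graph of consecutive transpositions}
A \textbf{consecutive transposition} exchanges two neighboring entries of one row.
Let $G_{n,k}$ be the graph whose vertices are the $k$-concordant systems on $S$ and whose edges are consecutive transpositions.
The \textbf{Kendall distance} $d_K(\omega,\omega')$ counts the comparisons on which two systems disagree, out of $n\binom{n-1}2=3\binom n3$ in all.
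It is a lower bound for distance in $G_{n,k}$.

The random walk of \cite[Section 7.5]{dgl} proposes a uniformly random consecutive transposition, and accepts it if the result is 3-concordant.
The \textbf{mixing time} of a Markov chain is the least time at which, from every initial state, its law is within total variation distance $1/4$ of the stationary law.

\subsection{Goal and outline of present paper}
Our first result says that deliberate editing is as efficient as it could be.

\begin{theorem}[Sorting and diameter]\label{th:sort}
Let $n\ge3$ and $3\le k\le\infty$.
The distance in $G_{n,k}$ from any vertex $\omega$ to any consensus system $\lambda$ equals $d_K(\omega,\lambda)$.
The graph $G_{n,k}$ is connected, and its diameter is $3\binom n3$.
\end{theorem}

It follows that the random walk converges to the uniform distribution on all 3-concordant systems.
Our second result says that it does so very slowly.

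\begin{theorem}[Slow mixing]\label{th:slow}
The following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(a)] There is a nonempty set $\Omega$, containing at most half the vertices of $G_{n,3}$, in which the proportion of systems with a neighbor outside $\Omega$ is at most $\exp(-2n/(\log n)^{134})$.
\item[(b)] Suppose a Markov chain on the 3-concordant systems has uniform stationary law and changes at most one row at each step. Then its mixing time is at least $\exp(n/(\log n)^{134})$.
\end{enumerate}
\end{theorem}

The exponent $134$ has not been optimized, and the theorem is purely asymptotic.
The proofs are arranged as follows.
\begin{enumerate}
\item[(a)] Section \ref{s:sort} gives the sorting procedure and proves Theorem \ref{th:sort}.
\item[(b)] Section \ref{s:color} constructs a coloring of the pairs of objects.
\item[(c)] Section \ref{s:trap} defines $\Omega$ as the set of systems nearly sorted by color, and shows that almost all its members contain many forced comparisons.
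\item[(d)] Section \ref{s:count} counts the members of $\Omega$ near its boundary and proves Theorem \ref{th:slow}.
\item[(e)] Section \ref{s:open} lists open problems.
\end{enumerate}

\subsection{Related literature}
Acyclic orientations of a graph can be joined by reversing only the edges where they differ; see Fukuda, Prodon and Sakuma \cite{fuk}.
This covers the case $k=\infty$ of Theorem \ref{th:sort}.
Darling, Grilliette and Logan \cite[Section 7.5]{dgl} give a four-object example where this property fails for $k=3$.
They also report finding an isolated vertex of $G_{100,3}$ by experiment, and infer that their walk is not ergodic.
The four-object example is consistent with our results, but Theorem \ref{th:sort} shows that an isolated vertex cannot exist.
The ranking structure matters here: for general graphs, Bom, Unger and Vogtenhuber \cite{bom} construct orientations without directed triangles in which every reversal creates one.
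Our passage from exact distances to the diameter is an argument of Reiner and Roichman \cite[Proposition 3.12]{rei}.

Section 7.6 of \cite{dgl} asks how fast the walk converges, mentioning $O(n^3)$ and $O(n^2\log n)$ as possibilities.
Theorem \ref{th:slow} excludes every polynomial bound for worst-case initial states.
By contrast, a single row mixes in polynomial time when the others are held fixed, by the work of Karzanov and Khachiyan \cite{kar} on linear extensions.
Jenssen, Perkins, Potukuchi and Simkin \cite{jen} prove slow mixing for triangle-free graphs at high density, with a bottleneck based on a persistent maximum cut; ours is of a different kind.
In Section \ref{s:count} we record a few entries in order to confine the rest, an idea which goes back to Kleitman and Winston \cite{kle}.

\section{Sorting without creating cycles}\label{s:sort}

\subsection{Demoting one object}
An object can be moved to the end of every other row, provided those rows are visited in the reverse of its own ranking.

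\begin{lem}\label{l:push}
In a $k$-concordant system, suppose some object does not rank $y$ last.
Among such objects, let $z$ be the latest in row $y$, and let $x$ be the entry following $y$ in row $z$.
Transposing $y$ and $x$ in row $z$ preserves $k$-concordance.
\end{lem}

\begin{proof}
Suppose not, and take a shortest directed cycle of the new orientation.
It has length at most $k$, so it uses the only new arc, $zx\to zy$.
If the next arc is of the form $zy\to zv$, then $zx\to zv$ is also an arc and shortens the cycle.
So the next arc enters the set
\[
Z=\{yv: z\prec_y v\}.
\]
By the choice of $z$, every $v$ occurring here ranks $y$ last.
Hence every arc out of $yv$ comes from row $y$, and ends in $Z$.
The cycle cannot leave $Z$, so it cannot return to $zy$, a contradiction.
\end{proof}

\subsection{Distances and diameter}
\begin{proof}[Proof of Theorem \ref{th:sort}]
Let $y$ be the last object in the total order defining $\lambda$.
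Apply Lemma \ref{l:push} until every other object ranks $y$ last.
Each of these transpositions corrects a disagreement with $\lambda$.

Now no arc leaves the set of pairs containing $y$, and row $y$ orders that set transitively.
Whatever row $y$ may be, no directed cycle meets this set.
So we may bubble sort row $y$ into agreement with $\lambda$, correcting one disagreement at each step.

For the same reason, as long as $y$ stays last, the system is $k$-concordant exactly when its restriction to $S\setminus\{y\}$ is.
Consecutive entries of the restriction are consecutive in the full system.
Induction on the number of objects, the case of two being trivial, completes a path of length $d_K(\omega,\lambda)$.

Write $\bar\omega$ for the system obtained by reversing every row of $\omega$.
Reversal preserves $k$-concordance, and $\bar\lambda$ is again a consensus system.
Every comparison disagrees with exactly one of $\lambda$ and $\bar\lambda$, so
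\[
d_K(\omega,\lambda)+d_K(\omega,\bar\lambda)=3\tbinom n3 .
\]
For any vertices $\omega,\omega'$, the route through $\lambda$ and the route through $\bar\lambda$ therefore have combined length $6\binom n3$.
One of them has length at most $3\binom n3$.
Finally $d_K(\omega,\bar\omega)=3\binom n3$, which gives the matching lower bound.
\end{proof}

\begin{ex}
Let rows $1,2,3,4$ be $(2,4,3)$, $(3,1,4)$, $(4,2,1)$, $(1,3,2)$.
This system is 3-concordant, but has the cycle $12\to14\to34\to23\to12$.
To reach the consensus $1<2<3<4$, demote $4$ twice in row $3$ and once in row $1$, and sort row $4$.
Then demote $3$ in row $2$, and sort row $3$.
These six transpositions correct the six disagreements.
\end{ex}

\subsection{The random walk is ergodic}
The walk is symmetric, and it is irreducible by Theorem \ref{th:sort}.
It is aperiodic because, at the consensus $1<2<\dots<n$, the transposition of $1$ and $3$ in row $2$ is rejected.
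Hence it converges to the uniform distribution.

\section{A coloring whose adjacent colors obstruct each other}\label{s:color}

\subsection{Geometric intuition}
Color the pairs of objects with $1,\dots,q$, avoiding monochromatic triangles.
If each row lists its entries by increasing color, the system is 3-concordant however ties are broken.

Let $xy$ have color $i$, and try to move $y$ along row $x$ past an entry $w$ of color $i+1$.
If $yw$ also has color $i+1$, then (\ref{e:force}) forbids this move for one of the two ways of breaking the tie between $x$ and $y$ in row $w$.
Passing many such entries should therefore be exponentially unlikely.
To make this precise, we need a coloring in which every pair meets many such obstacles, and in which large groups of entries cannot avoid them together.

\subsection{Parameters}
From now on $n$ is sufficiently large. Let $C_0$ be a large absolute constant, and put
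\[
q=\lceil C_0\log n\rceil,\quad m=\frac nq,\quad \kappa=\frac1{1000q},\quad
\eta=q^{-64},\quad \ell=q^{65},\quad D=\lfloor nq^{-132}\rfloor .
\]
Given a coloring $\chi:\binom S2\to\{1,\dots,q\}$, write
\[
N_i(x)=\{y:\chi(xy)=i\},\qquad n_{x,y}=|N_{\chi(xy)}(x)|,\qquad \mu_x(y)=1/n_{x,y}.
\]
We regard $\mu_x$ as a measure, which gives mass one to each $N_i(x)$.

\subsection{Construction}
\begin{prop}\label{p:color}
There is a coloring $\chi$ with no monochromatic triangle such that:
\begin{enumerate}
\item[(C1)] $0.99m\le|N_i(x)|\le1.01m$ for all $x$ and $i$.
\item[(C2)] If a color $j$ differs from $\chi(xy)$ by one, then $|N_j(x)\cap N_j(y)|\ge m/(70q)$.
\end{enumerate}
Moreover, for each $x$ and $i<q$, there are partitions of $N_i(x)$ into $800$ \textbf{lower cells} and of $N_{i+1}(x)$ into $500$ \textbf{upper cells}, and a relation of \textbf{control} from lower to upper cells, such that:
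\begin{enumerate}
\item[(C3)] If $\cP$ and $\cQ$ are nonempty families of lower and upper cells, and no member of $\cP$ controls a member of $\cQ$, then
$\mu_x(\bigcup\cP)+\mu_x(\bigcup\cQ)\le1-1/5000$.
\item[(C4)] If $P$ controls $Q$, and $Y\subseteq P$ has $\ell$ elements, then all but at most $\sqrt n$ objects $w\in Q$ satisfy $|Y\cap N_{i+1}(w)|\ge\ell/q$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $V$ be the group of subsets of $\{1,\dots,5\}$ under symmetric difference, with each set identified with its complement.
Its $16$ elements are $0$, the set $E$ of five singletons, and the set $R$ of ten pairs.
(The Cayley graph of $E$ is the Clebsch graph.)
We have $E+E=\{0\}\cup R$, and $R+R=V$ because $|R|>|V|/2$.

\emph{The coloring.}
Give the objects independent uniform labels $v(x)\in V^{\{0,\dots,q+1\}}$.
Call color $i$ \emph{admissible} for $xy$ if coordinates $(i-1,i,i+1)$ of $v(x)+v(y)$ lie in $R\times E\times R$.
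This has probability $p=500/4096$.
No color is admissible for all three sides of a triangle, since $E+E$ is disjoint from $E$.

Let $\tau=10^{-6}$.
For a fixed pair, admissibility of colors in one residue class modulo $3$ is independent.
By Chernoff's bound, with $C_0$ large, we can fix labels such that:
\begin{itemize}
\item every pair has $(1\pm\tau)pq$ admissible colors;
\item on any four consecutive coordinates, each value is taken by $(1\pm\tau)n/16^4$ objects.
\end{itemize}
Now color each pair independently, with a uniformly chosen admissible color.
Each admissible color has probability at least $8/q$.
We check that (C1)--(C4) hold with probability $1-o(1)$.

\emph{Cells and (C1).}
Given $x$ and $i<q$, the \emph{type} of $y$ consists of coordinates $(i,i+1,i+2)$ of $v(x)+v(y)$.
Objects in $N_i(x)$ have types in $T^-=E\times R\times V$, and objects in $N_{i+1}(x)$ have types in $T^+=R\times E\times R$.
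Partition both sets by type.
Say that $a\in T^-$ controls $b\in T^+$ if $a+b\in T^+$.
In that case, color $i+1$ is admissible between any object of type $a$ and any object of type $b$.
By Chernoff's bound, with probability $1-o(1)$ all lower cells have size $(1\pm4\tau)m/800$ and all upper cells have size $(1\pm4\tau)m/500$.
This gives (C1).

\emph{(C2).}
Suppose $i$ is admissible for $xy$, and $j=i\pm1$.
Coordinate $j$ of $v(x)+v(y)$ lies in $R\subseteq E+E$.
Since also $R+R=V$, some value of $v(w)$ on coordinates $(j-1,j,j+1)$ makes $j$ admissible for both $xw$ and $yw$.
At least $(1-\tau)n/4096$ objects have this value.
Each lies in $N_j(x)\cap N_j(y)$ independently, with probability at least $64/q^2$.
The mean is at least $(1-\tau)m/(64q)$, and Chernoff's bound applies simultaneously to all $x,y,j$.

\emph{(C3).}
The bipartite graph of control is the coordinatewise product of three bipartite graphs:
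\begin{itemize}
\item between $E$ and $R$, a singleton is joined to the pairs disjoint from it;
\item between $R$ and $E$, a pair is joined to the singletons it contains;
\item between $V$ and $R$, two elements are joined if their sum lies in $R$.
\end{itemize}
The first two are plainly connected.
So is the third, since $0$ is joined to all of $R$ and $R+R=V$.
The product is connected too, because walks of equal parity can be padded to equal length by backtracking.

Choose $a\in T^-$ uniformly, and then choose $b$ uniformly among the types which $a$ controls.
Every edge has positive probability.
The coordinates of $b$ are independent, and each has a law invariant under permutations of $\{1,\dots,5\}$.
Hence $b$ is uniform on $T^+$.
For families as in (C3), the events $a\in\cP$ and $b\in\cQ$ are disjoint, so
\[
|\cP|/800+|\cQ|/500\le1 .
\]
Equality would mean that no edge leaves the nonempty proper vertex set $\cP\cup(T^+\setminus\cQ)$.
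The left side is therefore at most $1-1/4000$, and the estimates of cell sizes give (C3).

\emph{(C4).}
Fix $x$, $i$, a type $a$ controlling a type $b$, and any set $Y$ of $\ell$ objects of type $a$.
For $w$ of type $b$, the count $|Y\cap N_{i+1}(w)|$ has mean at least $8\ell/q$.
It falls below $\ell/q$ with probability at most $e^{-\ell/q}$, independently for different $w$.
This happens for more than $\sqrt n$ objects with probability at most $(ne^{-\ell/q})^{\sqrt n}\le e^{-\sqrt n}$.
There are only $n^{\ell+O(1)}$ choices of $x,i,b,Y$.
\end{proof}

Fix such a coloring for the rest of the paper.

\section{Systems which are nearly sorted by color}\label{s:trap}

\subsection{Tidy rows and their zones}
The color of an entry $y$ in row $x$ means $\chi(xy)$.

\begin{defn}
An \textbf{inversion} is a pair of entries in one row whose colors appear in strictly decreasing order.
A row is \textbf{sorted} if it has no inversion, and \textbf{tidy} if each entry belongs to at most $D$ inversions.
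Let $\Omega$ be the set of 3-concordant systems in which all rows are tidy.
\end{defn}

A cyclic voter triangle must involve an inversion.
Otherwise its colors would be nondecreasing around the cycle, and hence all equal.
So every system with sorted rows belongs to $\Omega$, and
\begin{equation}\label{e:size}
|\Omega|\ge\prod_{x\in S}F_x,\qquad\text{where }F_x:=\prod_{i=1}^q|N_i(x)|!\,.
\end{equation}

In a tidy row, inversions occur only between adjacent colors.
Indeed, if two inverted entries had a color strictly between theirs, every entry of that color would be inverted with one of them, whereas $2D<0.99m$.

\begin{defn}
For $i<q$, the $i$-th \textbf{zone} of a tidy row is the interval from the first entry of color $i+1$ to the last entry of color $i$.
It is empty if these two entries are not inverted.
Let $h_x$ be the total length of the zones of row $x$.
\end{defn}

The $i$-th zone contains only colors $i$ and $i+1$.
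Each end entry is inverted with all entries of the other color in the zone, so each color occurs at most $D$ times.
The zone therefore occupies ranks within $(s-D,s+D]$, where $s=|N_1(x)|+\dots+|N_i(x)|$.
In particular, distinct zones are disjoint.
Entries outside the zones belong to no inversion, and their ranks carry the same colors as in a sorted row.

We shall use three counting consequences.
\begin{enumerate}
\item[(T1)] There are at most $4^{qD}F_x$ tidy rows at $x$. The color is undetermined at no more than $2qD$ ranks, with two choices at each.
\item[(T2)] If the positions and contents of all zones of row $x$ are given, the number of tidy completions is at most
\[
F_x\prod_{y\text{ in a zone}}(1+3D/m)\,\mu_x(y).
\]
Indeed, if the zones contain $b\le2D$ of the $N$ entries of some color, the others can be ordered in $(N-b)!\le N!/(N-2D)^b$ ways.
\item[(T3)] There are at most $n_{w,x}+2b$ places to insert $x$ into a partial row $w$ so that $x$ belongs to at most $b$ inversions. It must follow all but at most $b$ entries of smaller color, and at most $b$ entries of larger color.
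\end{enumerate}

\subsection{Reinserting a few objects}
The \emph{restriction} of a system to $S\setminus U$ is obtained by deleting the rows of $U$, and deleting the members of $U$ from all other rows.

\begin{lem}\label{l:repair}
Let $\omega\in\Omega$ have zone lengths $h_w$, and let $|U|\le D$.
The number of systems in $\Omega$ having the same restriction to $S\setminus U$ as $\omega$ is at least
\[
\prod_{x\in U}\Bigl(F_x\prod_{w\notin U}\bigl(n_{w,x}-\min(h_w,2D)-|U|\bigr)\Bigr).
\]
\end{lem}

\begin{proof}
Give each $x\in U$ an arbitrary sorted row.
In each row $w\notin U$, delete the members of $U$ and reinsert them one at a time.
Place $x$ immediately after an entry which has its color, is not in $U$, and lay outside the original zones.
The displayed factor is a lower bound for the number of such entries, and different choices give different rows.

The resulting rows are tidy, and no member of $U$ belongs to an inversion.
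Voter triangles meeting $U$ involve no inversion, so they are acyclic.
All other voter triangles are as in $\omega$.
\end{proof}

\subsection{Forced comparisons are plentiful}
\begin{defn}
Objects $y\in N_i(x)$ and $w\in N_{i+1}(x)$ \textbf{clash} at $x$ if $x\prec_y w$ and $y\prec_w x$.
A system in $\Omega$ is \textbf{regular} if, for all $x$ and $i<q$:
\begin{enumerate}
\item[(R1)] each object in either of $N_i(x)$ and $N_{i+1}(x)$ clashes at $x$ with at least $4\kappa m$ objects in the other;
\item[(R2)] if $P$ controls $Q$, and $Y\subseteq P$ has $\ell$ elements, then at most $8\eta m$ objects in $Q$ clash at $x$ with no member of $Y$.
\end{enumerate}
\end{defn}

Whether $y$ and $w$ clash depends only on rows $y$ and $w$.
By (\ref{e:force}), objects which clash at $x$ cannot be inverted in row $x$.

\begin{lem}\label{l:regular}
The proportion of systems in $\Omega$ which are not regular is at most $e^{-D}$.
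\end{lem}

\begin{proof}
Fix one instance of (R1) or (R2).
Let $U$ consist of $x$ together with the single object in (R1), or together with the set $Y$ in (R2).
Fix a restriction to $S\setminus U$ which occurs in $\Omega$.
Let $\cT$ be the set of all systems with tidy rows and this restriction, whether 3-concordant or not.
By (T1) and (T3),
\[
|\cT|\le\prod_{u\in U}\Bigl(4^{qD}F_u\prod_{w\notin U}(n_{w,u}+2D)\Bigr).
\]
Comparing with Lemma \ref{l:repair}, and using $|U|\le\ell+1$, gives
\begin{equation}\label{e:loss}
\frac{|\cT|}{|\cT\cap\Omega|}\le\exp\bigl(O(\ell qD)\bigr)=\exp\bigl(O(nq^{-66})\bigr).
\end{equation}

Choose a system uniformly from $\cT$.
Its rows are independent.
In a row $w\notin U$, members of $U$ with the same color appear in uniformly random relative order, since permuting them preserves both tidiness and the restriction.

For (R1), take $y\in N_i(x)$.
Each $w\in N_{i+1}(x)\cap N_{i+1}(y)$ satisfies $y\prec_w x$ independently with probability $1/2$.
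By (C2), at least $m/(210q)$ of them do so, except with probability $e^{-cm/q}$ for an absolute $c>0$.
Since row $y$ is tidy, at most $D$ of these fail to satisfy $x\prec_y w$.
This leaves at least $m/(250q)=4\kappa m$ clashes.
For a fixed $w\in N_{i+1}(x)$, argue in the same way with the objects $y\in N_i(x)\cap N_i(w)$.
Now $x\prec_y w$ has probability $1/2$, and $y\prec_w x$ fails at most $D$ times.

For (R2), consider $w\in Q$ with $|Y\cap N_{i+1}(w)|\ge\ell/q=1/\eta$.
The probability that $x$ precedes all these objects in row $w$ is at most $\eta$.
Since $|Q|\le1.01m$, Chernoff's bound shows that this happens for at most $7\eta m$ objects $w$, except with probability $e^{-\eta m}$.
By (C4), we have left out at most $\sqrt n$ members of $Q$.
By tidiness, at most $\ell D$ members of $Q$ have color $i+1$ and precede $x$ in some row of $Y$.
Every remaining member of $Q$ clashes with a member of $Y$, and $\sqrt n+\ell D\le\eta m$.

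Each instance thus fails on a proportion at most $e^{-\eta m}=\exp(-nq^{-65})$ of $\cT$.
Multiply by (\ref{e:loss}), average over restrictions, and sum over the $n^{\ell+O(1)}$ instances.
The result is less than $e^{-D}$.
\end{proof}

\section{The bottleneck}\label{s:count}

\subsection{Long zones are expensive}
Clashes restrict the contents of a zone, but the clashes themselves depend on other rows.
To count many rows at once, we postpone a suitable subset of them, and use only the clashes determined by the rest.

\begin{lem}\label{l:count}
Let $U\subseteq S$ and $h\ge0$, and fix the complete rows of all objects outside $U$.
The number of regular systems in $\Omega$ which have these rows and satisfy $\sum_{x\in U}h_x=h$ is at most
\[
\exp\bigl(|U|q^{68}-\kappa h/100\bigr)\prod_{x\in U}F_x .
\]
\end{lem}

\begin{proof}
Put $\theta=q^{-2}$. All zones in this proof are nonempty zones in rows of $U$.

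\smallskip\noindent\emph{Step 1: marking.}
In each zone, mark the first entry.
Also mark the last $3\ell$ entries in the zone from each lower cell, or all of them if there are fewer.
In particular the last entry of the zone is marked.

For an unmarked position $t$ in the zone, let $\cP_t$ be the family of lower cells with $3\ell$ marked entries after $t$.
Let $\cQ_t$ be the family of upper cells controlled by no member of $\cP_t$.
An unmarked entry of the lower color at $t$ necessarily lies in $\bigcup\cP_t$.
Call the entry at $t$ \emph{ordinary} if it lies in $\bigcup\cP_t$ or $\bigcup\cQ_t$, and \emph{exceptional} otherwise.
An exceptional entry lies in an upper cell controlled by some member of $\cP_t$.
Let $\xi$ be the total number of exceptional entries.

\smallskip\noindent\emph{Step 2: choosing the rows to postpone.}
Given $A\subseteq U$, call a zone of row $x$ \emph{watched} if $x\in A$ and neither of its end entries is in $A$.
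Call an exceptional entry \emph{watched} if its zone is watched and it is not itself in $A$.
Let $h_A$ be the total length of the watched zones, and $\xi_A$ the number of watched exceptional entries. Set
\[
f(A)=\frac{\kappa h_A}{64}+\xi_A\log\frac1\theta,\qquad
f^*=\frac{\kappa h}{64}+\xi\log\frac1\theta .
\]
We claim that each system being counted admits a set $A$ such that:
\begin{enumerate}
\item[(i)] $f(A)\ge f^*/32$;
\item[(ii)] each set of clashing objects in (R1) has at least a third of its members outside $A$;
\item[(iii)] whenever a lower cell has $3\ell$ marked entries in a zone, at least $\ell$ of them are outside $A$.
\end{enumerate}
Include each member of $U$ in $A$ independently with probability $1/2$.
Being watched is a condition on at most four distinct objects, and holds with probability at least $1/16$.
Thus $\mathbb E f(A)\ge f^*/16$.
Since $0\le f(A)\le f^*$, condition (i) holds with probability at least $1/32$.
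By Chernoff's bound, (ii) and (iii) hold with probability $1-o(1)$.
This proves the claim. Choose one such $A$ for each system.

Give a factor $e^{\kappa/2}$ to each entry of a watched zone, and a factor $1$ to each entry of an unwatched zone.
Multiply the factor of an exceptional entry by $\theta^{-31}$ if it is watched, and by $\theta$ if it is not.
The \emph{weight} of the system is the product of all these factors. By (i), it equals
\begin{equation}\label{e:weight}
e^{\kappa h_A/2}\,\theta^{\,\xi-32\xi_A}=e^{32f(A)}\theta^{\xi}\ge e^{\kappa h/64}.
\end{equation}

\smallskip\noindent\emph{Step 3: summing the weights.}
The \emph{skeleton} of a system records $A$, the positions of the zones, and the positions and identities of their marked entries.
There are at most $\exp(O(|U|q\ell\log n))\le\exp(|U|q^{68})$ skeletons.
Fix one.
It determines all the families $\cP_t$ and $\cQ_t$, and the factor which any object would receive at any position in a zone.

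Choose the rows of $U\setminus A$ first, and then the rows of $A$.
In view of (T2), for each position in a zone of row $x$ we bound the sum
\begin{equation}\label{e:sum}
\sum_y\mu_x(y)\cdot(\text{factor of $y$ at this position})
\end{equation}
over the possible entries $y$.
At a marked position there is one term, and it is less than $1$.

Consider an unmarked position $t$ in an unwatched zone.
The ordinary entries have total mass at most $1$.
This follows from (C3) if $\cP_t$ and $\cQ_t$ are both nonempty; otherwise all ordinary entries have the same color.
The exceptional entries also have mass at most $1$.
So (\ref{e:sum}) is at most $1+\theta$.

Now consider an unmarked position $t$ in a watched zone.
All rows outside $A$ have already been chosen, so all clashes between objects outside $A$ are known.
We may assume that these rows extend to at least one system being counted with this skeleton.
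The possible ordinary entries have mass at most $1-\kappa$, by three cases.
\begin{itemize}
\item If $\cP_t$ and $\cQ_t$ are both nonempty, use (C3).
\item If $\cP_t$ is empty, the entry has the upper color and is inverted with the last entry of the zone. So it cannot clash with that entry. By (R1) and (ii), this excludes at least $4\kappa m/3$ known objects, whose mass is at least $\kappa$.
\item If $\cQ_t$ is empty, an ordinary entry has the lower color. Apply the same argument to the first entry of the zone.
\end{itemize}
Exceptional entries in $A$ have mass at most $1$.
An exceptional entry outside $A$ lies in a cell $Q$ controlled by some $P\in\cP_t$.
For each such $Q$, fix $P$, and use (iii) to fix $\ell$ marked entries of $P$ outside $A$.
They all follow position $t$, so the entry at $t$ clashes with none of them.
By (R2), this leaves at most $8\eta m$ known objects in each of at most $500$ cells, of total mass $O(\eta)$.
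Hence (\ref{e:sum}) is at most
\[
e^{\kappa/2}\bigl(1-\kappa+\theta+O(\eta\theta^{-31})\bigr)
=e^{\kappa/2}\bigl(1-\kappa+O(q^{-2})\bigr)\le1 .
\]

By (T2), the systems with the given skeleton have total weight at most
\[
(1+\theta)^h(1+3D/m)^h\prod_{x\in U}F_x .
\]
Both $\theta$ and $D/m$ are $o(\kappa)$.
Dividing by the lower bound (\ref{e:weight}) and summing over skeletons proves the lemma.
\end{proof}

\subsection{A single long zone is unlikely}
With $U=S$, the term $|U|q^{68}$ in Lemma \ref{l:count} is too large to detect a single row.
We therefore apply the lemma twice: first to show that most rows have short zones, and then to one row.

\begin{prop}\label{p:boundary}
The proportion of systems in $\Omega$ having $h_x\ge D$ for some $x$ is at most $e^{-\kappa D/200}$.
\end{prop}

\begin{proof}
Discard the irregular systems, which form a proportion at most $e^{-D}$ by Lemma \ref{l:regular}.
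Next discard the regular systems with $\sum_wh_w>n^{3/2}$.
By (\ref{e:size}) and Lemma \ref{l:count} with $U=S$, their proportion is at most
\[
n^2\exp\bigl(nq^{68}-\kappa n^{3/2}/100\bigr)\le e^{-n}.
\]

Fix $x$, and call a remaining system \emph{bad} if $h_x\ge D$.
Fix a restriction to $S\setminus\{x\}$ arising from some bad system, and put $\Pi=\prod_{w\ne x}n_{w,x}$.
Apply Lemma \ref{l:repair} to that system.
The number of members of $\Omega$ with this restriction is at least
\begin{equation}\label{e:lower}
F_x\prod_{w\neq x}\bigl(n_{w,x}-\min(h_w,2D)-1\bigr)\ge\exp\bigl(-O(q\sqrt n)\bigr)F_x\Pi .
\end{equation}

We now count the bad systems with this restriction.
In each of them, at most $n^{3/4}$ rows have $h_w>n^{3/4}$.
Specifying these rows, and the position of $x$ in each, takes $n^{O(n^{3/4})}$ choices.
In any other row $w$, the entry $x$ belongs to at most $n^{3/4}$ inversions, so (T3) allows at most $n_{w,x}+2n^{3/4}$ positions.
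Thus there are at most $\exp(O(qn^{3/4}))\Pi$ choices for all rows other than $x$.

For each choice, Lemma \ref{l:count} with $U=\{x\}$, summed over $h\ge D$, allows at most $n\exp(q^{68}-\kappa D/100)F_x$ choices for row $x$.
Dividing by (\ref{e:lower}), the proportion of bad systems with the given restriction is at most
\[
\exp\bigl(O(qn^{3/4})-\kappa D/100\bigr).
\]
Average over restrictions, sum over $x$, and add the two discarded proportions.
\end{proof}

\subsection{Conclusion: slow mixing}
To treat all single-row samplers at once, we use the conductance bound of Karzanov and Khachiyan \cite{kar} in the following form.
There is an absolute $c>0$ such that, if the linear extensions of a partial order on at most $n$ elements are split into sets $B$ and $B'$, then at least $cn^{-5/2}\min(|B|,|B'|)$ consecutive transpositions join $B$ to $B'$.

\begin{proof}[Proof of Theorem \ref{th:slow}]
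(a) The reverse of a tidy row is not tidy.
So reversal maps $\Omega$ injectively into its complement, and $\Omega$ contains at most half of the 3-concordant systems.

Let $\partial\Omega$ be the set of systems in $\Omega$ with a neighbor in $G_{n,3}$ outside $\Omega$.
A consecutive transposition creates at most one inversion.
Hence each member of $\partial\Omega$ has an entry belonging to exactly $D$ inversions, and so has $h_x\ge D$ for some $x$.
Since $\kappa D$ has order $n/(\log n)^{133}$, Proposition \ref{p:boundary} gives
\[
|\partial\Omega|/|\Omega|\le e^{-\kappa D/200}\le\exp\bigl(-2n/(\log n)^{134}\bigr).
\]

(b) Let $M$ be the transition matrix, which is doubly stochastic.
A \emph{fiber} is a nonempty set consisting of all 3-concordant systems with prescribed rows outside one object $x$.
By (\ref{e:force}), the possible rows at $x$ are exactly the linear extensions of a partial order.

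Within a fiber $\Phi$, the sum of $M(\omega,\omega')$ over $\omega\in\Phi\cap\Omega$ and $\omega'\in\Phi\setminus\Omega$ is at most $\min(|\Phi\cap\Omega|,|\Phi\setminus\Omega|)$.
By the bound just quoted, this is $O(n^{5/2})$ times the number of edges of $G_{n,3}$ which leave $\Omega$ within $\Phi$.
Every move of the chain between distinct systems, and every edge of $G_{n,3}$, lies in exactly one fiber.
Degrees in $G_{n,3}$ are less than $n^2$. Therefore
\[
\varphi:=\frac1{|\Omega|}\sum_{\omega\in\Omega,\ \omega'\notin\Omega}M(\omega,\omega')
\le O(n^{9/2})\,\frac{|\partial\Omega|}{|\Omega|}.
\]

We finish with the usual bottleneck argument \cite[Chapter 7]{lev}.
Start the chain uniformly in $\Omega$; this is the stationary chain conditioned to begin in $\Omega$.
By a union bound, it leaves $\Omega$ within $t$ steps with probability at most $t\varphi$.
At the mixing time it must be outside $\Omega$ with probability at least $1/4$.
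So the mixing time is at least $1/(4\varphi)\ge\exp(n/(\log n)^{134})$.
\end{proof}

\section{Open problems}\label{s:open}

\subsection{The true time scale}
Is the mixing time of the transposition walk $\exp(n^{1+o(1)})$, or are there much narrower bottlenecks?

\subsection{Random concordant starts}
The implementation in \cite{dgl} starts from the system induced by a uniformly random order on the pairs.
Theorem \ref{th:slow} concerns worst-case initial states, and does not determine how long that particular start takes to reach equilibrium.

\subsection{Samplers which change several rows}
Resampling both ranks of a pair at once, or deleting and reinserting a whole object, falls outside Theorem \ref{th:slow}.
Does either chain mix in polynomial time?

\subsection{Other metric targets}
Theorem \ref{th:sort} reaches consensus systems with no wasted transposition.
Which other concordant systems can be reached in this way from every 3-concordant system?

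\begin{thebibliography}{9}
\bibitem{bar} J.~D. Baron and R.~W.~R. Darling,
\emph{$K$-nearest neighbor approximation via the friend-of-a-friend principle}, arXiv:1908.07645.

\bibitem{bom} D. Bom, F. Unger and B. Vogtenhuber,
\emph{Monotonically decreasing the number of directed 3-cycles via edge-flips?}, arXiv:2510.22862.

\bibitem{dgl} R.~W.~R. Darling, W. Grilliette and A. Logan,
\emph{Rank-based linkage I: triplet comparisons and oriented simplicial complexes},
Compositionality \textbf{8} (2026), no.~2; arXiv:2302.02200.

\bibitem{fuk} K. Fukuda, A. Prodon and T. Sakuma,
\emph{Notes on acyclic orientations and the shelling lemma},
Theoret. Comput. Sci. \textbf{263} (2001), 9--16.

\bibitem{jen} M. Jenssen, W. Perkins, A. Potukuchi and M. Simkin,
\emph{Sampling and counting triangle-free graphs near the critical density}, arXiv:2410.22951.

\bibitem{kar} A. Karzanov and L. Khachiyan,
\emph{On the conductance of order Markov chains}, Order \textbf{8} (1991), 7--15.

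\bibitem{kle} D.~J. Kleitman and K.~J. Winston,
\emph{On the number of graphs without 4-cycles}, Discrete Math. \textbf{41} (1982), 167--172.

\bibitem{lev} D.~A. Levin and Y. Peres,
\emph{Markov Chains and Mixing Times}, 2nd ed., American Mathematical Society, 2017.

\bibitem{rei} V. Reiner and Y. Roichman,
\emph{Diameter of graphs of reduced words and galleries},
Trans. Amer. Math. Soc. \textbf{365} (2013), 2779--2802; arXiv:0906.4768.
\end{thebibliography}

\end{document}
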